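# Nearly Tight State-Size Bounds for Weighted State Souping on Multi-Question Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted state souping answers a query from a softmax-weighted sum of cached state space model (SSM) states. The weights come from a router whose dimension is tiny compared with the state. We ask how far a large state can make up for a small router when one query asks $n$ questions about a pool of $K$ chunks. We allow arbitrary encoders and readers, model rounding as relative noise with $K^{o(1)}$ bits of precision, and fix $n$ and the router dimension $r\le n$. We prove that the smallest state reaching any fixed accuracy in $(0,1)$ on uniformly random instances has $K^{1-r/n+o(1)}$ coordinates. The construction uses one shared weight per chunk and logits of order $K^2$. The lower bound holds at every temperature. It rests on a simulation that replaces the query vector, however precisely computed, by about $r\log_2K$ bits. Sparse souping behaves differently: for $r<2n$, barring ties at its cutoff, it must keep a constant fraction of the pool. We also show that polynomial savings at this precision require polynomially large logits, and that the restriction on precision cannot be removed.

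## 1 Introduction

Language models often work over a standing collection of documents, tools or memory records, and one request may need several of them. State souping serves such requests by encoding each chunk once with an SSM and adding up the cached states. Tong et al. (2026) introduce *weighted* state souping. A router compares a query vector with one key per chunk, and a softmax over the scores sets each chunk's share of the sum. A sparse variant keeps only the top-scoring chunks. In their experiments, both variants lose little accuracy as the pool grows.

This architecture has unusual proportions. Its router has 128 dimensions and produces one scalar per chunk, while its state has about 16.8 million coordinates. The router therefore need not isolate the relevant chunks. It can pass on a mixture and leave the rest to a deep reader. Tong et al. probe this division of labor with SQuAD-$n$, where one query holds $n$ independent questions, but their theory does not bound what weighting can achieve.

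In this work, we determine the tradeoff on an $n$-question version of their one-hop induction task. There are $K$ chunks, and the router has dimension $r$. We fix $r$, $n$ and a target accuracy in $(0,1)$ on random instances, and let $K$ grow. Encoders and readers are unrestricted, and the soup is read under relative noise with $K^{o(1)}$ bits of precision. We contribute:

- **a construction** with $O(K^{1-r/n}\log K)$ state coordinates for every $r\le n$, using a single softmax with logits of order $K^2$;
- **a matching lower bound** of $K^{1-r/n-o(1)}$ coordinates at any temperature, which holds even if the query vector drives a separate softmax for every coordinate;
- **a separation between dense and sparse souping:** when $n\le r<2n$, a dense soup needs only $O(\log K)$ coordinates, while a sparse soup of any size, with no ties at its cutoff, must keep $\Omega(K)$ chunks;
- **two results on the assumptions:** a constant cap on cosine logits forces a nearly linear state, and with $O(K^{2/r}\log K)$ bits of precision two coordinates suffice.

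The results are asymptotic and concern expressivity. They make no numerical prediction at the sizes that Tong et al. test.

## 2 Related work

State souping originates with Pióro et al. (2024), and Liu et al. (2025) derive order-invariant rules for composing states. Tong et al. (2026) add the router that we study. Their constructions succeed for any positive weights on the relevant chunks, because the state is wide enough to hold the whole pool. We ask how much narrower the weights allow it to be.

The closest results concern routers that must isolate the relevant items. Sanford et al. (2023) use neighborly polytopes to attend to any $n$ positions in dimension $O(n)$. Weller et al. (2025) study the limits of embedding retrieval, and Wang et al. (2026) show that dimension $2n$ is necessary and sufficient for inner products to select every set of at most $n$ items from a large pool. These thresholds leave open what a wide state can recover from an imperfect selection. Our bound for sparse souping extends the threshold to larger shortlists using Clarkson and Shor (1989), in the spirit of Bárány et al. (1989). The dense case has a different answer.

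A weighted soup is also an attention head with narrow keys and wide values. Amsel et al. (2024) prove tradeoffs between rank and head count for sums of heads. Yu et al. (2025) show that too few heads with a fixed query force a large, weight-bounded feed-forward block. We place no restriction on the reader. Communication arguments can handle such readers (Sanford et al., 2023; Chakrabarti et al., 2026). In our task, however, the query and the answer have only $O(\log K)$ bits, so counting total communication cannot give a polynomial bound. We instead show that the router can use only part of the query. The last step is then a standard asymmetric communication argument (Miltersen et al., 1998; Pătraşcu, 2011).

Polynomial approximation of attention is well understood when the logits are bounded (Alman and Song, 2023), and Sui et al. (2026) give sharp bounds on approximate rank in terms of the logit range. Our main lower bound has no dependence on that range. Its new ingredient is a way to combine polynomial approximation with the partition trees of Matoušek (1992). On the constructive side, exponentially scaled values that give each coordinate its own soft maximum appear in Duvvuri and Dhillon (2024). We combine that effect with a randomized form of the baby-step giant-step method.

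## 3 Theory: routing and state size

We first define the task and the model. We then give the construction and the lower bound, and finally consider sparsity, temperature and precision. Throughout, $r,n\ge1$ are fixed integers. Constants may depend on $r$, $n$ and the fixed parameters $\delta,\eta,\varepsilon$.

### 3.1 Task

A context is a function $f:[K]\to[K]$, presented as $K$ chunks $(a,f(a))$. A query is a tuple $q=(q_1,\ldots,q_n)\in[K]^n$, and its target is
$$
\big(f(q_1),\ldots,f(q_n)\big).
$$
The chunks $q_1,\ldots,q_n$ are *gold*. *Accuracy* is the probability that all $n$ answers are correct when $f$ and $q$ are independent and uniform. This corresponds to joint exact match on SQuAD-$n$.

### 3.2 Model

An encoder maps each chunk $(a,f(a))$ to a routing key $\mathbf k_a\in\mathbb R^r$ and a state $\mathbf s_a\in\mathbb R^m$. Here $m$ counts state coordinates across all layers. A second encoder maps the query to $\mathbf u=\mathbf u(q)\in\mathbb R^r$. Both encoders are arbitrary functions. The weights are
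$$
w_a=\frac{e^{\mathbf k_a\cdot\mathbf u}}{\sum_{a'}e^{\mathbf k_{a'}\cdot\mathbf u}} .
$$
This includes cosine scores at any temperature.

Some limit on precision is needed, since one exact real can store the whole context. We treat floating-point rounding as noise. At precision $b\ge1$, the reader receives
$$
\hat s_j=\sum_a w_as_{a,j}+2^{-b}\,\xi_j\sum_a w_a|s_{a,j}|,\qquad j\in[m], \tag{1}
$$
where the $\xi_j$ are independent and uniform on $[-1,1]$. The noise has the size of a relative error $2^{-b}$ in each summand. The logits are exact, and exponents are unbounded.

The reader is an arbitrary, possibly randomized, function of $q$ and $\hat{\mathbf s}$. It may have any depth and use any number of thinking tokens, provided that the soup is formed only once. Our lower bounds hold for the random noise in (1), and our constructions tolerate every $\xi\in[-1,1]^m$.

**Remark 1.** *A shared weight does not force all coordinates to attend to the same chunk.*

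Indeed, the contribution of chunk $a$ to coordinate $j$ has magnitude proportional to
$$
\exp\big(\mathbf k_a\cdot\mathbf u+\ln|s_{a,j}|\big). \tag{2}
$$
The cached state thus supplies a separate logit bias for each coordinate. Since the noise is relative, a coordinate dominated by one chunk stays readable even when that chunk's weight is tiny.

### 3.3 One weight can serve several questions

**Proposition 2.** *Let $r\le n$ and $\delta\in(0,1)$. For all large $K$, there is a weighted souping model with*
$$
m=O\big(K^{1-r/n}\log K\big)
$$
*that, at any precision $b\ge1$, answers a fixed set of at least $(1-\delta)K^n$ queries correctly in every context. Its logits, and the logarithms of its nonzero state magnitudes, are $O(K^2)$ in absolute value.*

The construction is in Appendix A.1. To see the idea, take $r=1$ and $n=2$, and suppose that the gold chunks have indices $t_1,t_2$ in two different groups of size $L$. A quadratic bias in (2) creates a *slot* that reads the chunk of index $u+c$ in its group, for a fixed offset $c$. All slots move together as $u$ varies.

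Give the first group the offsets that are multiples of $\sqrt L$, and give the second the offsets $0,\ldots,\sqrt L-1$. Some $u\in(t_2-\sqrt L,\,t_2]$ is congruent to $t_1$ modulo $\sqrt L$, and this $u$ places a slot on both gold chunks. Only $O(\sqrt L)$ slots are used.

For $r>n$ we may ignore the extra dimensions, so $O(\log K)$ coordinates suffice whenever $r\ge n$. Cosine scores can implement the construction with two more router dimensions and inverse temperature $O(K^2)$.

### 3.4 The exponent cannot be improved

The construction is very simple: each slot reads one chunk, and the routing keys ignore the values. A general model could code across coordinates, route on values, or hide the whole query in the low-order digits of $\mathbf u$. Our main result shows that none of this changes the exponent.

**Proposition 3.** *Let $\eta,\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $K$ and all $b\ge1$, every weighted souping model with accuracy at least $\eta$ satisfies*
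$$
m\,(b+\log K)^{r+1}\ \ge\ c\,K^{1-r/n-\varepsilon}.
$$
*With Proposition 2, it follows that for $r\le n$ and $b=K^{o(1)}$ the least state size reaching accuracy $\eta$ is $K^{1-r/n+o(1)}$.*

The proof, in Appendix B.4, relies on a simulation that does not depend on what the queries ask.

**Proposition 4.** *Let $\varepsilon,\delta\in(0,1)$ and $K\ge2$. Consider any weighted souping model with a finite query set $Q$, and put $T=\ln(2^{b+3}Km/\delta)$. There is a partition of $Q$ into $O(K^r)$ classes, and a binary message $z(f,\Delta)$ for every context $f$ and class $\Delta$, with the following properties. Write $\Delta(q)$ for the class of $q$.*

1. *For every $f$, the length of $z(f,\Delta(q))$, averaged over $q\in Q$, is $O(K^\varepsilon mT^{r+1})$.*
2. *From $q$ and $z(f,\Delta(q))$ alone, one can sample a vector within total variation distance $\delta$ of $\hat{\mathbf s}$.*

Thus a soup can be replaced by a short exchange. The query sends $r\log_2K+O(1)$ bits, and the context replies with roughly one state's worth of information. In our task, the first message can narrow each of the $n$ questions only to about $K^{1-r/n}$ candidates, and the reply must cover them.

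We prove Proposition 4 in Appendix B.2. The difficulty is that the logits can vary by arbitrarily large amounts within a class. The key observation concerns two terms of the form (2) that are non-negligible in exactly the same classes. In each of those classes, the difference of their logits is bounded below at one query and bounded above at another. It is therefore bounded on the whole class, unless one of two fixed hyperplanes cuts the class. A suitable partition makes such cuts rare. Terms with bounded logit differences can then be merged into one low-degree polynomial.

**Remark 5.** *Propositions 3 and 4 remain true if each state coordinate has its own routing keys and its own softmax, all driven by the same $\mathbf u\in\mathbb R^r$.*

Our proof covers this case. By concatenating query vectors, it also covers one layer of multi-head attention from the query to the chunks, with $r$ the total query dimension. Since Proposition 2 needs only one softmax, sharing the weights across heads and layers costs nothing in the exponent on this task.

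### 3.5 Sparse souping needs twice the dimension

Sparse souping keeps the $N_{top}$ chunks with the largest logits and renormalizes their weights. If $r\ge2n$, a router can rank any $n$ chunks first (Wang et al., 2026). Below this dimension, no sublinear shortlist is enough.

**Proposition 6.** *Let $r<2n$, and suppose that the logits never tie at the cutoff. For any state size, and even in exact arithmetic, sparse souping has accuracy at most*
$$
O\Big((N_{top}/K)^{\,n-\lfloor r/2\rfloor}\Big)+n^2/K .
$$

*Proof.* Fix $q$, a position $i$, and all values of $f$ except $f(q_i)$. Every value of $f(q_i)$ for which chunk $q_i$ is dropped gives the same soup. Hence the probability that this chunk is dropped and answer $i$ is correct is at most $1/K$. The query repeats a chunk with probability at most $\binom n2/K$. These events contribute at most $n^2/K$ in total.

It remains to bound the probability that $n$ distinct gold chunks are all kept. Fix $f$, assume $N_{top}<K$, and let $k=\max(N_{top},2)$. Every kept set is strictly separated from the other routing keys by a hyperplane. This remains true after a small perturbation of the keys into general position. Let $X$ count the $n$-element sets contained in some kept set.

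Sample each key independently with probability $1/k$. Each of the $X$ sets equals the intersection of the sample with a halfspace with probability at least $k^{-n}(1-1/k)^k\ge k^{-n}/4$. By Clarkson and Shor (1989), halfspaces cut off $O(N^{\lfloor r/2\rfloor})$ subsets of the fixed size $n$ from any $N$ points in general position in $\mathbb R^r$. The sample size is binomial with mean $K/k\ge1$, so taking expectations gives
$$
X=O\big(k^n(K/k)^{\lfloor r/2\rfloor}\big).
$$
The probability in question is at most $n!\,X/K^n$. ∎

The table summarizes the requirements for constant accuracy under the assumptions above.

| Router dimension | Dense souping: state coordinates | Sparse souping: chunks kept |
|---|---|---|
| $r<n$ | $K^{1-r/n+o(1)}$ | $\Omega(K)$ |
| $n\le r<2n$ | $O(\log K)$ | $\Omega(K)$ |
| $r\ge2n$ | $O(\log K)$ | $n$ suffice |

In the middle row, the dense model reads chunks that rank low by weight, which masking would discard.

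### 3.6 Temperature and precision

Proposition 2 uses large logits, whereas Tong et al. cap the inverse temperature of their cosine scores. Some polynomial growth is unavoidable.

**Proposition 7.** *Let $\eta\in(0,1)$. Suppose that all routing keys have norm at most $1$ and all query vectors have norm at most $\gamma$, where $\gamma\ge1$. For all large $K$ and all $b\ge1$, accuracy at least $\eta$ requires*
$$
m\,(b+\log K)^{r+1}=\Omega\big(K/\gamma^{r/n}\big).
$$

The proof is in Appendix B.4. If $\gamma$ and $b$ are both $K^{o(1)}$, even one question needs $K^{1-o(1)}$ coordinates. In this sense, a wide state cannot cheaply undo the dispersion of bounded softmax weights described by Veličković et al. (2024).

The polynomial dependence on $b$ in Proposition 3 is also necessary.

**Proposition 8.** *There is a weighted souping model with $m=2$ and $b=O(K^{2/r}\log K)$ that answers every query correctly in every context.*

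The construction, in Appendix A.2, assigns a prime to each question. The ratio of the two coordinates is a rational number whose residue modulo the $i$-th prime is the $i$-th answer. Consequently, the power $r+1$ in Proposition 3 cannot be lowered below $\frac r2(1-\frac rn)$.

## 4 Discussion

On multi-question retrieval, a large state can replace router dimensions, but at a polynomial price. Under relative noise with subpolynomial precision and unrestricted temperature, each router dimension up to $n$ shrinks the optimal state by a factor of about $K^{1/n}$. One shared weight per chunk attains this rate, and no reader improves the exponent. Sparse souping has a threshold at $r=2n$ in place of this gradual tradeoff.

The experiments of Tong et al. on SQuAD-$n$ have $r=128$ and $n\le5$, well inside the regime where sparse selection is possible. Our results therefore do not conflict with their finding that sparsity helps, and they do not explain the gap on parallel tool calls in small pools. Our constants also grow quickly with $r$. The encoders in our constructions are unrestricted maps, and we have not shown that a small SSM can implement or learn them.

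Several questions remain. We do not know whether the exponent $1-r/n$ is attainable when every query must be answered. The least logit range that attains it is also open, as is the right power of $b$ in Proposition 3.

## A Constructions

### A.1 Multi-question retrieval with moving slots

*Proof of Proposition 2.* Let $G=\lceil2n^2/\delta\rceil$ and $L=\lceil K/G\rceil$. Give each $a\in[K]$ a distinct pair $(g(a),t(a))\in[G]\times[L]$, called its group and index. For $K\ge G$, each group has at most $2K/G$ members. Hence all but a fraction $n^2/G\le\delta/2$ of the queries have their questions in $n$ different groups. Call these queries *spread*.

**Encoding.** Let $\mathbf d_g=(1,g,\ldots,g^{r-1})$. Any $r$ of these vectors are linearly independent. Set
$$
\mathbf k_a=4\,t(a)\,\mathbf d_{g(a)} .
$$
Query vectors will lie in $[L]^r$.

A slot is a pair $(g,c)$, where $g\in[G]$ and $c$ is an integer with $|c|\le rG^{r-1}L$. The state consists of a set $\mathcal S$ of slots, chosen below, with $\lceil\log_2K\rceil$ coordinates each. In each slot $(g(a),c)\in\mathcal S$, chunk $a$ writes the $\pm1$ binary code of $f(a)$ multiplied by $e^{-2(t(a)-c)^2}$. In the slots of other groups it writes zero.

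**Reading a slot.** Fix $(g,c)\in\mathcal S$ and put $x=\mathbf d_g\cdot\mathbf u$. We have
$$
4tx-2(t-c)^2=-2(t-c-x)^2+4cx+2x^2 .
$$
Up to a common positive factor, the chunk of index $t$ therefore contributes with magnitude $e^{-2(t-c-x)^2}$.

Suppose that group $g$ has a chunk of index $c+x$. That chunk contributes with magnitude $1$, and the others have total magnitude $\rho\le2\sum_{i\ge1}e^{-2i^2}<1/3$. The noise is at most $(1+\rho)/2<1-\rho$. The signs of the slot's coordinates thus give that chunk's value.

It follows that $q$ is answered in every context if some $\mathbf u\in[L]^r$ satisfies
$$
\big(g(q_i),\ t(q_i)-\mathbf d_{g(q_i)}\cdot\mathbf u\big)\in\mathcal S\qquad\text{for all }i\in[n]. \tag{3}
$$
The query encoder outputs the first such $\mathbf u$, or an arbitrary element of $[L]^r$ if there is none. The reader takes signs in the corresponding slots. All offsets in (3) lie in the allowed range.

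**Choosing the slots.** Let $A=2^{n+3}/\delta$. Include each slot in $\mathcal S$ independently with probability $p=AL^{-r/n}$, which is at most $1$ for large $K$. Then $\mathbb E|\mathcal S|=O(K^{1-r/n})$.

Fix a spread query, and let $X$ count the solutions of (3). Each $\mathbf u$ requires $n$ distinct slots, so $\mathbb EX=L^rp^n=A^n$. Two vectors $\mathbf u,\mathbf u'$ require the same slot in group $g(q_i)$ exactly when $\mathbf d_{g(q_i)}\cdot(\mathbf u-\mathbf u')=0$. If they share $r$ or more slots, they are equal. If they share none, their events are independent.

For $1\le j<r$, at most $\binom njL^{2r-j}$ ordered pairs share exactly $j$ slots, because an affine subspace of dimension $r-j$ contains at most $L^{r-j}$ points of $[L]^r$. Both members of such a pair are solutions with probability $p^{2n-j}$. Since $Lp\ge A\ge1$, Chebyshev's inequality gives
$$
\Pr[X=0]\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le A^{-n}+\sum_{j=1}^{r-1}\binom nj(Lp)^{-j}\le\frac{2^n}A=\frac\delta8 .
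$$
By Markov's inequality, some $\mathcal S$ has size at most $4\,\mathbb E|\mathcal S|$ and fails on at most a $\delta/2$ fraction of the spread queries. This gives the stated accuracy and state size. All indices, offsets and entries of $\mathbf u$ are $O(K)$, so all exponents are $O(K^2)$. ∎

For cosine scores, use one new coordinate to pad all routing keys to a common norm $O(K)$, and a second to do the same for the query vectors. Inner products are unchanged, and the inverse temperature is the product of the two norms.

### A.2 One prime per question

*Proof of Proposition 8.* Let $L=\lceil K^{1/r}\rceil$, and give each $a\in[K]$ a distinct point $\mathbf t_a\in[L]^r$. By Bertrand's postulate, there are primes $K<p_1<\cdots<p_n\le2^nK$. Let $P$ be their product, and set
$$
\mathbf k_a=\mathbf t_a,\qquad \mathbf s_a=P^{\|\mathbf t_a\|^2}\,(1,f(a)),\qquad \mathbf u=-2\sum_i(\ln p_i)\,\mathbf t_{q_i}.
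$$
The noiseless soup is a positive multiple of the integer pair $(X,Y)$, where
$$
X=\sum_aW_a,\qquad Y=\sum_aW_af(a),\qquad W_a=\prod_ip_i^{\|\mathbf t_a-\mathbf t_{q_i}\|^2}.
$$
The prime $p_i$ divides $W_a$ exactly when $a\ne q_i$. Hence $p_i\nmid X$ and $Y\equiv f(q_i)X\pmod{p_i}$. Both facts survive reducing $Y/X$ to lowest terms. Since $p_i>K$, the rational number $Y/X$ determines every answer.

Its denominator is at most $X_{\max}=KP^{rL^2}$, and distinct fractions with such denominators differ by at least $X_{\max}^{-2}$. All summands are positive, so each coordinate in (1) has relative error at most $2^{-b}$. As $Y/X\le K$, the observed ratio is within $4K2^{-b}$ of $Y/X$. It therefore determines $Y/X$ once $2^b>8KX_{\max}^2$, which holds for some $b=O(K^{2/r}\log K)$. ∎

## B Lower bounds

We evaluate a function on $\mathbb R^r$ at a query $q$ by evaluating it at $\mathbf u(q)$. An affine function *splits* a set of queries if it takes both a strictly positive and a strictly negative value there.

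### B.1 Partitions and polynomial summaries

We use the following theorem of Matoušek (1992). Given $N$ points in $\mathbb R^r$ and an integer $2\le\nu<N$, the points can be partitioned into classes of size in $[\nu,2\nu)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O((N/\nu)^{1-1/r})$ of the simplices. Here a hyperplane crosses a simplex if it meets the simplex without containing it. For $r=1$, consecutive intervals give such a partition.

**Lemma 9.** *There is a constant $C_r\ge1$ with the following property. Let $Q$ be a finite set of queries, $\Phi$ a finite family of affine functions, and $M\ge2$ an integer. Then $Q$ has a partition into at most $M$ classes such that, for each $\varphi\in\Phi$, the classes split by $\varphi$ contain at most $C_rM^{-1/r}|Q|$ queries in total.*

*Proof.* If $|Q|\le M$, use singletons. Otherwise, perturb the query vectors to distinct points while preserving every strict sign of every $\varphi\in\Phi$. Apply the theorem with $\nu=\lceil|Q|/M\rceil$. There are at most $M$ classes, each of size at most $4|Q|/M$. If $\varphi$ splits a class, then the hyperplane $\{\varphi=0\}$ crosses its simplex. This happens for $O(M^{1-1/r})$ classes. ∎

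**Lemma 10.** *Let $\Delta$ be a finite set of queries and let $T\ge1$. There is a family $\mathcal P$ of $2^{O(T^{r+1})}$ functions on $\Delta$ with the following property. If $\varphi_1,\ldots,\varphi_k$ are affine, $k\le e^T$, and $|\varphi_a|\le2T$ on $\Delta$, then every signed sum $\sum_a\pm e^{\varphi_a}$ is within $e^{-T}$ of some member of $\mathcal P$, uniformly on $\Delta$.*

*Proof.* We choose coordinates as in a barycentric spanner (Awerbuch and Kleinberg, 2004). Let $r'\le r$ be the dimension of the affine hull of the query vectors of $\Delta$. Among these vectors, choose $\mathbf u_0,\ldots,\mathbf u_{r'}$ spanning a simplex of largest volume. By Cramer's rule, every query vector of $\Delta$ equals $\mathbf u_0+\sum_iy_i(\mathbf u_i-\mathbf u_0)$ with $|y_i|\le1$. Thus
$$
\varphi_a=\varphi_a(\mathbf u_0)+\boldsymbol\beta_a\cdot\mathbf y,\qquad \|\boldsymbol\beta_a\|_1\le R:=4rT .
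$$
Replace $e^{\boldsymbol\beta_a\cdot\mathbf y}$ by its Taylor polynomial of degree less than $d=\lceil e^2R\rceil$. The error is at most $e^RR^d/d!\le e^{R-d}\le e^{-6R}$. The error in the whole sum is then at most $e^{3T-6R}\le e^{-T}/2$.

The resulting polynomial in $\mathbf y$ has at most $d^r$ coefficients, each of magnitude at most $e^{3T+R}$. Rounding each to the nearest multiple of $e^{-T}/d^r$ adds an error of at most $e^{-T}/2$. Each rounded coefficient takes $O(T)$ bits. Let $\mathcal P$ consist of all such rounded polynomials. ∎

### B.2 Simulating the soup

*Proof of Proposition 4.* The coordinate $\hat s_j$ is uniform on the interval with endpoints $(A_j\pm2^{-b}B_j)/Z_j$, where
$$
A_j=\sum_as_{a,j}e^{\mathbf k_a\cdot\mathbf u},\qquad B_j=\sum_a|s_{a,j}|e^{\mathbf k_a\cdot\mathbf u},\qquad Z_j=\sum_ae^{\mathbf k_a\cdot\mathbf u}.
$$
We treat these $3m$ sums separately, so the routing keys may depend on $j$, as in Remark 5.

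After zero terms are removed, each sum has the form $\sum_a\pm e^{\lambda_a(\mathbf u)}$, with at most $K$ terms and each $\lambda_a$ affine. A term of a given sum is determined by its chunk $(a,f(a))$, so it can be named with $O(\log K)$ bits. Let $\Phi$ consist of all functions $\lambda-\lambda'\pm2T$, where $\lambda,\lambda'$ range over the exponents that occur in any sum in any context. This family is finite.

**The partition.** Fix an integer $M\ge(2C_r)^{r/\varepsilon}$, and let $h=\lceil r\ln K/\ln M\rceil$. Starting from $Q$, apply Lemma 9 recursively to depth $h$. The leaves of the resulting tree are our classes. There are at most $M^h\le MK^r$ of them, and the tree does not depend on $f$.

**Sorting the terms.** Fix $f$ and one nonempty sum. Let $\Lambda=\max_a\lambda_a$, where the maximum always ranges over all terms of the sum. Term $a$ is *visible* at a query if $\lambda_a\ge\Lambda-T$ there.

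At the root, all terms are *active*. Consider a node with children $\Delta_1,\Delta_2,\ldots$. The *pattern* of a term active at this node is the set of $i$ for which the term is visible at some query of $\Delta_i$. For each pattern that occurs, choose one active term with that pattern as its *anchor*. In the child $\Delta_i$, an active term $a$ with anchor $a^*$ is treated as follows.

- It is *dropped* if $i$ is not in its pattern.
- Otherwise, it is *absorbed* by $a^*$ if $|\lambda_a-\lambda_{a^*}|\le2T$ throughout $\Delta_i$. In particular, the anchor absorbs itself.
- Otherwise, it remains active.

Dropped and absorbed terms keep their status in all descendants.

**Few terms remain active.** Suppose that $a$ remains active in $\Delta_i$, and put $\varphi=\lambda_a-\lambda_{a^*}$. At a query of $\Delta_i$ where $a$ is visible, $\varphi\ge-T$. Since $a^*$ has the same pattern, it too is visible at some query of $\Delta_i$, and there $\varphi\le T$. Finally, $|\varphi|>2T$ somewhere in $\Delta_i$. Hence $\varphi-2T$ or $\varphi+2T$ splits $\Delta_i$.

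These two functions belong to $\Phi$ and do not depend on $i$. By Lemma 9, the children in which $a$ remains active contain at most a fraction $2C_rM^{-1/r}$ of the node's queries. Applying this at every level, the expected number of active terms at the leaf of a uniform query is at most
$$
K\big(2C_rM^{-1/r}\big)^h\le(2C_r)^h\le2C_rK^\varepsilon. \tag{4}
$$

**The message.** At a leaf $\Delta$, group the absorbed terms by the ancestor and pattern through which they were absorbed. There are at most $h2^M$ nonempty groups. A group with anchor $a^*$ sums to
$$
e^{\lambda_{a^*}}\sum_a\pm e^{\lambda_a-\lambda_{a^*}},
$$
and Lemma 10 applies to the second factor on $\Delta$, since $K\le e^T$.

For each of the $3m$ sums, the message states the numbers of active terms and of groups. It names every active term. For every group, it names the anchor and the approximating member of $\mathcal P$. By (4) and $h=O(\log K)$, its average length is $O(K^\varepsilon mT^{r+1})$. This proves the first property.

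**The error.** At any query of $\Delta$, omitting a dropped term causes an error of at most $e^{\Lambda-T}$. So does approximating a group. There are at most $K$ dropped terms and groups in total. Put $\rho=Ke^{-T}=\delta2^{-b-3}/m$. Since $e^\Lambda$ is at most the sum of the terms' magnitudes, the message gives estimates with
$$
|\tilde A_j-A_j|\le\rho B_j,\qquad|\tilde B_j-B_j|\le\rho B_j,\qquad|\tilde Z_j-Z_j|\le\rho Z_j .
$$
Sample each coordinate independently and uniformly between $(\tilde A_j\pm2^{-b}\tilde B_j)/\tilde Z_j$.

If $B_j=0$, then $A_j$ and $B_j$ are empty sums, and both the true and the simulated coordinate are zero. Otherwise, the numerator of each true endpoint has magnitude at most $2B_j$ and is estimated within $2\rho B_j$. Each endpoint therefore moves by at most
$$
\frac{4\rho B_j}{(1-\rho)Z_j}\le\frac{8\rho B_j}{Z_j}.
$$
The true interval has length $2^{1-b}B_j/Z_j$. Uniform distributions on intervals $I,I'$ are at total variation distance at most $|I\triangle I'|/|I|$, which here is at most $2^{b+3}\rho=\delta/m$. Summing over the coordinates proves the second property. ∎

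### B.3 Few classes force long messages

**Lemma 11.** *Let $\delta\in(0,1/4]$ and $K\ge n/\delta$. Suppose that $[K]^n$ is partitioned into at most $J$ classes. Let the messages $z(f,\Delta(q))$ have expected length at most $S$, where $S\ge1$. If a possibly randomized function of $q$ and $z(f,\Delta(q))$ has accuracy at least $4\delta$, then*
$$
S\ge\frac{\delta^4K}{n^2J^{1/n}} .
$$

*Proof.* Fix the internal randomness so that the accuracy does not decrease. Write $y_i(q,z)$ for the $i$-th answer, defined arbitrarily on strings that are not messages. Call a string *short* if its length is at most $S/\delta$. The message fails to be short with probability at most $\delta$.

Let $\tau=\delta K/J^{1/n}$. For a class $\Delta$ and a position $i$, put $\pi_a=\Pr[q_i=a\mid q\in\Delta]$. Call $a$ *heavy* if $\pi_a>1/\tau$, and *light* otherwise. At most $\tau$ elements are heavy for each class and position. The fraction of queries whose entries are all heavy is therefore at most $J\tau^n/K^n\le\delta$.

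Now fix $\Delta$, $i$ and a short string $z$, and define
$$
X_z(f)=\sum_{a\text{ light}}\ \Pr_q\big[q_i=a,\ y_i(q,z)=f(a)\ \big|\ q\in\Delta\big].
$$
For uniform $f$, the summands are independent. Summand $a$ lies in $[0,\pi_a]$ and has mean at most $\pi_a/K$, and $\sum_{a\text{ light}}\pi_a^2\le1/\tau$. By Hoeffding's lemma, $X_z-\mathbb EX_z$ is sub-Gaussian with variance proxy $1/(4\tau)$. There are at most $2^{S/\delta+1}$ short strings, so the maximal inequality for sub-Gaussian variables gives
$$
\mathbb E_f\max_{z\text{ short}}X_z(f)\le\frac1K+\sqrt{\frac{S}{\delta\tau}} .
$$
The actual message is the same for all queries in $\Delta$. The display therefore bounds the probability, given $q\in\Delta$, that the message is short, $q_i$ is light and answer $i$ is correct. Averaging over classes and summing over positions,
$$
4\delta\le2\delta+\frac nK+n\sqrt{\frac S{\delta\tau}} .
$$
Since $n/K\le\delta$, we obtain $S\ge\delta^3\tau/n^2$. ∎

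### B.4 The state-size bounds

In both proofs we may assume $m\le K$, since otherwise the bound is immediate. Set $\delta=\eta/5$, so that $T=\ln(2^{b+3}Km/\delta)=O(b+\log K)$. For large $K$ we have $T\ge4$ and $K\ge n/\delta$.

*Proof of Proposition 3.* Apply Proposition 4 with $Q=[K]^n$, and run the reader on the simulated soup. The accuracy is at least $\eta-\delta=4\delta$. Lemma 11 applies with $J=O(K^r)$ and $S=O(K^\varepsilon mT^{r+1})$. It gives $K^\varepsilon mT^{r+1}=\Omega(K^{1-r/n})$. ∎

*Proof of Proposition 7.* Partition the queries by a grid of cubes of diameter $1$. This gives $J=O(\gamma^r)$ nonempty classes. Fix a class, a query vector $\mathbf u_0$ in it, a context, and one of the nonempty sums of Appendix B.2. Let $a^*$ maximize $\lambda_a(\mathbf u_0)$.

Each $\varphi_a=\lambda_a-\lambda_{a^*}$ is $2$-Lipschitz and satisfies $\varphi_a(\mathbf u_0)\le0$. If $\varphi_a(\mathbf u_0)<-T-2$, then term $a$ is visible nowhere in the class, and we drop it. Otherwise $|\varphi_a|\le T+4\le2T$ on the class, and $a^*$ absorbs it.

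There is thus one group and no active term. The message of Appendix B.2 now has length $O(mT^{r+1})$, and its error analysis is unchanged. Lemma 11 gives $mT^{r+1}=\Omega(K/\gamma^{r/n})$. ∎
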